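# Fisher Consistent Vertex Discriminant Analysis in Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertex discriminant analysis (VDA) represents $k$ classes by points, minimizes expected $\varepsilon$-insensitive distance, and predicts the nearest point. Wu and Lange established its Fisher consistency for a regular simplex in Euclidean space of dimension $k-1$. We determine how far this dimension can be reduced when consistency is required only where the largest conditional class probability is at least a threshold $\theta<1/2$. Under Euclidean distance no reduction is possible. Under a norm constructed for the given $k$ and $\theta$, a total of $2\lfloor1/\theta\rfloor+\lceil\log_2k\rceil+2$ dimensions suffices, with no assumption on the gap between the two largest probabilities. Lower bounds valid for all norms show that the least dimension has order $\min\{k,\,1/\theta+\log k\}$. Without a threshold, the least worst-case excess risk in dimension $d$ is $(2+o(1))/d$, provided $\log k=o(d)$ and $d\le k-4$. All results concern population minimizers over unrestricted predictors.

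## 1. Introduction

Classification problems with thousands of categories are now routine, and a method that fits one regression function per category pays heavily for them. Yet at a given feature vector only a few categories are usually plausible. One would like the number of fitted functions to reflect this smaller count.

Vertex discriminant analysis [Lange and Wu (2008)] is an attractive setting for this question because a single distance both trains the classifier and assigns new cases. Wu and Lange (2010) show that the two roles are compatible. If the classes occupy the vertices of a regular simplex in $\mathbb R^{k-1}$, then the minimizer of expected $\varepsilon$-insensitive Euclidean distance lies nearest to a most probable class. No convex loss of smaller dimension is consistent for every distribution [Ramaswamy and Agarwal (2016)]. Any saving therefore requires a restriction on the distribution or a tolerance for error.

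Several savings are known. When one class holds a majority, $\lceil\log_2k\rceil$ dimensions suffice for losses built on binary codes [Ramaswamy, Tewari and Agarwal (2018); Nueve et al. (2024)]. Below a majority, the guarantees we know of require a gap between the two largest probabilities. Zhang and Scott (2025) combine squared Euclidean loss with nearest-vertex assignment in dimension $d$. With random vertices, both their required gap and their bound on irreducible error have order $\sqrt{(\log k)/d}$. Agarwal and Agarwal (2015) estimate a vector of quantiles of the class label. With $d$ quantiles, their device resolves gaps of order $1/d$, but it abandons nearest-vertex assignment.

This paper keeps the form of VDA and changes only its norm and vertices. The main findings are:

- (a) Exact consistency holds in $O(1/\theta+\log k)$ dimensions wherever some class has probability at least $\theta$, however close the runner-up may be.
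- (b) Up to the ceiling $k-1$, this order is optimal among all norms when $\theta<1/2$.
- (c) Euclidean distance needs all $k-1$ dimensions for every $\theta<1/2$.
- (d) The optimal worst-case excess risk is asymptotically $2/d$ when $\log k=o(d)$ and $d\le k-4$.

It is perhaps surprising that the two terms in (a) add. Experience with sparse recovery would suggest their product.

Section 2 formulates the model and illustrates the construction on four classes. Section 3 states the results, and Section 4 discusses their limitations. The proofs appear in two appendices.

## 2. Vertex discriminant analysis under a general norm

### 2.1. Designs and consistency

Throughout, $k\ge3$. A *design* consists of a norm on $\mathbb R^d$, vertices $v_1,\ldots,v_k$, and a radius $\varepsilon\ge0$. Fix a feature vector, let $p$ be the vector of conditional class probabilities, and put $p_{\max}=\max_jp_j$. The conditional loss of a prediction $z$ is

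$$
h_p(z)=\sum_jp_j[N_j(z)-\varepsilon]_+,\qquad N_j(z)=\|v_j-z\|.
$$

This function is convex and coercive. Its minimizers lie in a bounded set that does not depend on $p$.

Class $l$ is *assigned* under $p$ if $v_l$ is a nearest vertex to some minimizer of $h_p$. A design is *$\theta$-consistent* if every assigned class satisfies $p_l=p_{\max}$ whenever $p_{\max}\ge\theta$. Its *worst-case excess risk* is

$$
\Delta=\sup\{p_{\max}-p_l:\ p\text{ is a probability vector and }l\text{ is assigned under }p\}.
$$

Averaging over the features shows that the error rate of any population minimizer exceeds the Bayes rate by at most $\Delta$.

These definitions hold a design responsible for every minimizer and every way of breaking ties. In particular, a design that is $\theta$-consistent, or that has $\Delta<1$, must satisfy

$$
2\varepsilon<\min_{i\ne j}\|v_i-v_j\|. \tag{1}
$$

Otherwise the midpoint of some pair $v_i,v_j$ is a minimizer when $p_i=1$, and a class other than $i$ is assigned. The radius preferred by Wu and Lange, at which the balls touch, is the limiting value in (1).

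If $p_i>1/2$ and $\varepsilon=0$, then the triangle inequality gives

$$
h_p(z)-h_p(v_i)\ge(2p_i-1)N_i(z). \tag{2}
$$

Thus any $k$ distinct points on a line are $\theta$-consistent for $\theta>1/2$. We therefore concentrate on $\theta<1/2$.

### 2.2. A toy example

Take $\varepsilon=0$ and place four classes at $(1,0)$, $(0,1)$, $(-1,0)$ and $(0,-1)$. Under Euclidean distance and $p=(0.45,0.1,0.45,0)$, the minimizer is $(0,1/\sqrt{80})$. The two likely classes cancel, and the class with probability $0.1$ is assigned.

Under $\ell_1$ distance, the loss near the origin is

$$
1+(p_2+p_4)|z_1|-(p_1-p_3)z_1+(p_1+p_3)|z_2|-(p_2-p_4)z_2 .
$$

Whenever $p_{\max}<1/2$, the origin is the unique minimizer and all four classes tie. This rule is useless as it stands, but an exact tie can be broken by arbitrarily small terms. Our construction spends about $\log_2k$ coordinates to produce such a tie among $k$ classes. It then spends $2\lfloor1/\theta\rfloor$ further coordinates to break the tie correctly.

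## 3. Fisher consistency in few dimensions

Write $\Lambda=\lceil\log_2k\rceil$. The central result is the following construction.

**Proposition 1.** *Let $0<\theta<1/2$ and $m=\lfloor1/\theta\rfloor$. There are a normed space of dimension at most $2m+\Lambda+2$ and distinct vertices $v_1,\ldots,v_k$ that form a $\theta$-consistent design for every $\varepsilon\ge0$ satisfying (1).*

Both terms in the dimension are needed, and so is the change of norm.

**Proposition 2.** *Let $0<\theta<1/2$ and $m=\lfloor1/\theta\rfloor$. Every $\theta$-consistent design in $\mathbb R^d$ has the following properties.*

*(a) $d\ge\frac12\log_2k$.*

*(b) $d\ge\min\{2m-1,\ k-3\}$.*

*(c) If the norm is Euclidean, then the vertices form a regular simplex, and $d\ge k-1$.*

Let $D(k,\theta)$ be the least dimension of a $\theta$-consistent design. The regular simplex of Wu and Lange, taken with $\varepsilon=0$, gives $D(k,\theta)\le k-1$; Section B.1 checks this under our convention on ties. Hence, up to absolute constant factors,

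$$
D(k,\theta)\asymp\min\{k,\ 1/\theta+\log k\},\qquad 0<\theta<1/2 .
$$

When $\log k=o(1/\theta)$ and $k\ge2/\theta+2$, the leading constants also agree, and $D(k,\theta)=(2+o(1))/\theta$.

For a numerical illustration, take one million classes and $\theta=0.1$. Proposition 1 uses at most 42 dimensions. Every norm needs at least 19, and Euclidean distance needs 999,999.

The next result places no restriction on the class probabilities. Let $E(k,d)$ be the infimum of $\Delta$ over all designs of dimension at most $d$.

**Proposition 3.** *(a) If $\Lambda+6\le d\le k-4$, then*

$$
\frac2{d+3}\le E(k,d)\le\frac2{d-\Lambda-1}.
$$

*(b) If $d<\frac13\log_2k$, then $E(k,d)\ge1/10$.*

*(c) If $k\ge2d+4$, then every Euclidean design in $\mathbb R^d$ has $\Delta\ge1/(29\sqrt{d+2})$.*

## 4. Discussion

The regular simplex is the only Euclidean design that handles distributions without a majority class. This rigidity comes from Euclidean distance. Under a suitable norm, distance loss and nearest-vertex assignment attain an excess risk of about $2/d$ in the range described above. The proof of the matching lower bound uses only that the class losses are finite, convex and coercive. In that range, no such loss with any deterministic assignment rule improves on VDA to first order.

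Proposition 1 is an existence result. Its norm depends on $k$ and $\theta$ and is built from terms of very different magnitudes, so the differences between distances that decide an assignment can be minute. We make no claim about finite samples, numerical stability, or the linear predictors used in practice. For fixed $\theta<1/2$, our bounds place the coefficient of $\log_2k$ between $1/2$ and $1$, and we have not determined it.

## Appendix A: Proof of Proposition 1

We first construct convex losses in $2m$ dimensions whose values rank the likely classes exactly. We then build a configuration that produces a tie, combine the two into a norm, and verify consistency. Fix $\theta_0$ with $1/(m+1)<\theta_0<\theta$. Single bars denote Euclidean length, and $e_1,\ldots,e_k$ are the coordinate vectors of $\mathbb R^k$.

### A.1. Convex losses that rank the likely classes

**Lemma 1.** *There are a compact box $Q\subset\mathbb R^{2m}$ and functions $L_1,\ldots,L_k$, convex on a neighborhood of $Q$ and nonnegative on $Q$, with the following property. For every probability vector $p$, the function $\sum_jp_jL_j$ attains its minimum over $Q$ at an interior point $y$ such that, for some constant $c$,*

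$$
L_j(y)\ge c-p_j\ \text{ for all }j,\qquad\text{with equality if }p_j\ge\theta_0. \tag{3}
$$

The use of quantiles to locate likely classes follows Agarwal and Agarwal (2015). Here each quantile is taken after discarding the classes passed by its predecessor, so that a likely class never incurs a quantile loss. A second block of coordinates then measures the probabilities of the classes found.

**Proof.** Put

$$
\gamma=\tfrac14\Big(\theta_0-\frac1{m+1}\Big),\qquad\delta=\theta_0-2\gamma,\qquad g(t)=\frac{\gamma t^2}{2k}-\delta t .
$$

Choose a smooth function $\sigma:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-\frac14]$ and to $1$ on $[0,\infty)$. Define

$$
b_j(t)=j+k\,\sigma(t-j).
$$

Then $b_j(t)\ge j$ always, $b_j(t)=j$ for $t\le j-\frac14$, and $b_j(t)>k$ for $t\ge j$.

Choose also a smooth function $\alpha:\mathbb R\to[0,\pi/2]$ equal to $\pi/2$ on $[-\frac14,0]$ and to $0$ outside $(-\frac12,\frac12)$. For $u\in\mathbb R^m$, let $\beta_j(u)\in\mathbb R^m$ have entries

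$$
\beta_{jn}(u)=\sin\alpha(u_n-j)\prod_{r<n}\cos\alpha(u_r-j).
$$

For each $n$, at most one $j$ has $\beta_{jn}(u)\ne0$. Hence the vectors $\beta_j(u)$ are mutually orthogonal. Telescoping gives

$$
|\beta_j(u)|^2=1-\prod_{n=1}^m\cos^2\alpha(u_n-j)\le1, \tag{4}
$$

with equality if some $u_n$ belongs to $[j-\frac14,j]$.

With $u_0=0$, $x\in\mathbb R^m$ and $0<\omega<1$, set

$$
\ell_j(u,x)=\sum_{n=1}^m\omega^n\Big\{g(u_n)+[u_n-b_j(u_{n-1})]_+\Big\}+\omega^{m+1}\Big\{\tfrac12|x|^2-x^t\beta_j(u)\Big\}.
$$

The functions $b_j$ and $\beta_j$ have bounded first and second derivatives. Below, $C$ and $C'$ denote constants independent of $p$ and $\omega$.

*Convexity.* The function $\ell_j$ is the maximum of the $2^m$ smooth functions obtained by replacing each positive part by either $0$ or its argument. On $\mathbb R^m\times(-3,3)^m$, the second differential of any of these in a direction $(\dot u,\dot x)$ is at least

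$$
\sum_n\omega^n\Big(\frac\gamma k-C\omega\Big)\dot u_n^2+\omega^{m+1}\big(|\dot x|^2-C|\dot x||\dot u|-C|\dot u|^2\big)
\ \ge\ \sum_n\omega^n\Big(\frac\gamma k-C'\omega\Big)\dot u_n^2 .
$$

Thus every $\ell_j$ is convex on this region when $\omega$ is small.

*Optimality conditions.* The function $\sum_jp_j\ell_j$ is continuous and coercive on $\mathbb R^{2m}$. Let $(u,x)$ be a global minimizer. Then

$$
x=\sum_jp_j\beta_j(u),\qquad |x|\le1. \tag{5}
$$

As a function of $u_n$ alone, the objective equals $\omega^n\Phi_n(u_n)$ plus a function with Lipschitz constant at most $C\omega^{n+1}$, where

$$
\Phi_n(t)=g(t)+\sum_jp_j[t-b_j(u_{n-1})]_+ .
$$

Fix $\omega$ small enough that convexity holds and $C\omega\le\gamma$. The one-sided derivatives then satisfy

$$
\Phi_n'(u_n-)\le\gamma,\qquad\Phi_n'(u_n+)\ge-\gamma. \tag{6}
$$

Suppose $u_n\le k$, and let $J_n=\{i:b_i(u_{n-1})\le u_n\}$. Since $g'(u_n)\le\gamma-\delta$, the second inequality in (6) and the properties of $b_i$ give

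$$
\sum_{i\in J_n}p_i\ge\delta-2\gamma=\frac1{m+1},\qquad J_n\subset(u_{n-1},u_n]. \tag{7}
$$

In particular $J_n$ is nonempty. Therefore $u_n\ge1$, whether or not $u_n\le k$. The first inequality in (6) gives $g'(u_n)\le\gamma$, so $u_n<k/\gamma$. Consequently $(u,x)$ is interior to

$$
Q=[0,k/\gamma]^m\times[-2,2]^m .
$$

*Likely classes.* Let $p_j\ge\theta_0$. If $u_n>b_j(u_{n-1})$, then $\Phi_n'(u_n-)\ge p_j-\delta\ge2\gamma$, contrary to (6). Thus

$$
u_n\le b_j(u_{n-1})\quad\text{for every }n. \tag{8}
$$

Next, some $u_n$ exceeds $j-\frac14$. Otherwise (7) shows that $u_0<u_1<\cdots<u_m$ and that $J_1,\ldots,J_m$ are disjoint sets omitting $j$. The total probability would then be at least $m/(m+1)+\theta_0>1$.

For the first $n$ with $u_n>j-\frac14$, we have $b_j(u_{n-1})=j$, and (8) gives $u_n\le j$. Hence $|\beta_j(u)|=1$ by (4).

*Conclusion.* By (5) and orthogonality, every class $j$ satisfies

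$$
\ell_j(u,x)=c_1+\sum_n\omega^n[u_n-b_j(u_{n-1})]_+-\omega^{m+1}p_j|\beta_j(u)|^2,
$$

where $c_1$ does not depend on $j$. This is at least $c_1-\omega^{m+1}p_j$, and we have just shown that equality holds when $p_j\ge\theta_0$. Take $L_j$ to be $\omega^{-(m+1)}\ell_j$ plus a common constant that makes all these functions nonnegative on $Q$. ∎

### A.2. A configuration that produces a tie

Gerencsér and Harangi (2019) prove that $\mathbb R^n$ contains $2^{n-1}+1$ points of which any three form an acute triangle. Choose $k$ such points $\bar a_j$ in $\mathbb R^{\Lambda+1}$. Put $a_j=(1,\bar a_j)$, and let $W$ be the span of the $a_j$. Then $\dim W\le\Lambda+2$, and any three of the $a_j$ are linearly independent. A related passage from acute sets to centrally symmetric polytopes appears in Novik (2018).

Let $\|\cdot\|_W$ be the norm on $W$ whose unit ball is the convex hull of the points $\pm a_j$. Its dual norm is $\|f\|_*=\max_j|f(a_j)|$. The first coordinate defines a linear functional $f_0$ with $f_0(a_j)=1$ for all $j$. For $i\ne j$, the formula

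$$
f_{ij}(a_l)=\frac{2(\bar a_l-\bar a_j)^t(\bar a_i-\bar a_j)}{|\bar a_i-\bar a_j|^2}-1
$$

also defines a linear functional on $W$, and $f_{ji}=-f_{ij}$. Acuteness yields

$$
f_{ij}(a_i)=1,\qquad f_{ij}(a_j)=-1,\qquad|f_{ij}(a_l)|<1\quad(l\ne i,j). \tag{9}
$$

Define

$$
\varphi_j(w)=\max\{-f(w):\ f(a_j)=1,\ \|f\|_*\le1\}.
$$

This is the rate at which distance to $a_j$ changes as one leaves the origin in direction $w$. Put $\lambda=\max\{\theta,2/5\}$, so that $\lambda<1/2$.

**Lemma 2.** *There is $c_0>0$ such that $\sum_jq_j\varphi_j(w)\ge c_0\|w\|_W$ for every $w\in W$ and every probability vector $q$ with $q_{\max}\le\lambda$.*

**Proof.** The functionals $f_{ij}$ and $f_{ji}$ show that $\varphi_i+\varphi_j\ge0$. If $w$ lies outside the span of $a_i$ and $a_j$, choose $f$ vanishing on this span with $f(w)<0$. By (9), $f_{ij}+\nu f$ is admissible for $\varphi_i$ when $\nu>0$ is small. Thus $\varphi_i(w)+\varphi_j(w)>0$.

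For distinct $i,j,l$, the three planes spanned by pairs among $a_i,a_j,a_l$ have only the origin in common. Adding the three pairwise inequalities therefore gives $\varphi_i(w)+\varphi_j(w)+\varphi_l(w)>0$ for $w\ne0$.

Now $q$ has at least three positive entries, say in positions $i,j,l$. For small $\nu>0$, the vector $q-\nu(e_i+e_j+e_l)$ is nonnegative, and no entry exceeds half its sum. Such a vector is a nonnegative combination of vectors $e_r+e_s$ with $r\ne s$, because these are the extreme points of $\{x\in[0,1]^k:\sum_rx_r=2\}$. It follows that $\sum_jq_j\varphi_j(w)>0$ for $w\ne0$. Continuity, compactness and positive homogeneity supply $c_0$. ∎

### A.3. The norm

For $\tau>0$, give $W\times\mathbb R^{2m}$ the norm whose unit ball is the convex hull of the points

$$
\pm\frac{(a_j,y)}{1+\tau L_j(y)},\qquad 1\le j\le k,\quad y\in Q. \tag{10}
$$

These points form a compact symmetric spanning set, so this is indeed a norm. The vertices are $v_j=(a_j,0)$, and the dimension is at most $2m+\Lambda+2$.

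Call a probability vector *balanced* if it can be written as

$$
p=t(e_i+e_l)+(1-2t)q \tag{11}
$$

with $i\ne l$, $0\le t<1/2$, and $q$ a probability vector with $q_{\max}\le\lambda$. Allowing $t$ to approach $1/2$ will let us treat two nearly tied classes that carry almost all of the probability.

**Lemma 3.** *There is $\tau>0$ with the following property. For every balanced $p$, the function $\sum_jp_jN_j$ has a minimizer $z^*$ such that, for some constant $c$,*

$$
N_j(z^*)\ge c-\tau p_j\ \text{ for all }j,\qquad\text{with equality if }p_j\ge\theta_0 .
$$

**Proof.** We begin by fixing constants that do not depend on $p$ or $\tau$. Let $S$ bound the lengths of all subgradients of the $L_j$ at points of $Q$. The conjugates

$$
L_j^*(\xi)=\max_{y\in Q}\{\xi^ty-L_j(y)\}
$$

have Lipschitz constant $R=\max_{y\in Q}|y|$. Let $M>0$ bound their absolute values for $|\xi|\le S$.

Put $\bar f_j=(k-1)^{-1}\sum_{i\ne j}f_{ji}$, so that $\bar f_j(a_j)=1$. By (9) and $k\ge3$, there is $\kappa\in(0,1)$ such that

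$$
|\bar f_j(a_r)|\le1-\kappa\quad(r\ne j),\qquad|f_{ij}(a_r)|\le1-\kappa\quad(r\ne i,j).
$$

Choose $\tau>0$ to satisfy

$$
2\tau M\le\kappa,\qquad\tau(RS+5M/\kappa)\le c_0. \tag{12}
$$

Now let $p$ have the form (11), and take $y$ from Lemma 1. Because $y$ is interior, there are subgradients $\xi_j\in\partial L_j(y)$ with $\sum_jp_j\xi_j=0$. They satisfy $L_j^*(\xi_j)=\xi_j^ty-L_j(y)$. We will show that $z^*=(0,-y)$ is the required minimizer.

Testing on the points (10) shows that the functional $(w,y')\mapsto f(w)+\tau\xi_j^ty'$ has dual norm at most $1$ exactly when

$$
-1+\tau L_r^*(-\xi_j)\le f(a_r)\le1-\tau L_r^*(\xi_j)\qquad\text{for all }r. \tag{13}
$$

Each of these intervals contains the nonempty interval $[-1+\tau M,\,1-\tau M]$. Let $F_j$ be the set of $f$ satisfying (13) with equality on the right for $r=j$. Put $\psi_j(w)=\max_{f\in F_j}\{-f(w)\}$. We need two estimates.

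*A single class.* Let $f$ be admissible for $\varphi_j$. With $s=2\tau M/\kappa\le1$, set

$$
\tilde f=(1-s)f+s\bar f_j-\tau L_j^*(\xi_j)f_0 .
$$

Then $\tilde f(a_j)=1-\tau L_j^*(\xi_j)$, and $|\tilde f(a_r)|\le1-s\kappa+\tau M=1-\tau M$ for $r\ne j$. Thus $\tilde f\in F_j$, and in particular $F_j$ is nonempty. Since $\|\tilde f-f\|_*\le2s+\tau M\le5\tau M/\kappa$, we obtain

$$
\psi_j(w)\ge\varphi_j(w)-\frac{5\tau M}\kappa\|w\|_W. \tag{14}
$$

*The pair $i,l$ in (11).* The functionals $f^\pm=(f_0\pm f_{il})/2$ are nonnegative and sum to $1$ at every $a_r$. Moreover $f^+(a_i)=f^-(a_l)=1$. Define

$$
\begin{aligned}
f&=\phantom{-}f_{il}-\tau L_i^*(\xi_i)f^++\tau L_l^*(-\xi_i)f^-,\\
f'&=-f_{il}+\tau L_i^*(-\xi_l)f^+-\tau L_l^*(\xi_l)f^- .
\end{aligned}
$$

In (13) with $j=i$, the functional $f$ attains the upper endpoint at $a_i$ and the lower endpoint at $a_l$. At every other $a_r$ its absolute value is at most $1-\kappa+\tau M\le1-\tau M$. Hence $f\in F_i$, and likewise $f'\in F_l$.

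The Lipschitz property of the conjugates gives $\|f+f'\|_*\le\tau R|\xi_i+\xi_l|$. Also, $t(\xi_i+\xi_l)=-(1-2t)\sum_jq_j\xi_j$. Therefore

$$
t[\psi_i(w)+\psi_l(w)]\ge-(1-2t)\,\tau RS\,\|w\|_W. \tag{15}
$$

Combining (11), (12), (14), (15) and Lemma 2 yields

$$
\sum_jp_j\psi_j(w)\ge(1-2t)\Big(c_0-\tau RS-\frac{5\tau M}\kappa\Big)\|w\|_W\ge0. \tag{16}
$$

Finally, write an arbitrary prediction as $z=(w,-y')$, so that $v_j-z=(a_j-w,y')$. Applying the functionals associated with $F_j$ gives

$$
N_j(z)\ge1+\tau L_j(y)+\tau\xi_j^t(y'-y)+\psi_j(w). \tag{17}
$$

At $z=z^*$, this inequality and (10) show that $N_j(z^*)=1+\tau L_j(y)$. Averaging (17) with weights $p_j$ and using (16) shows that $z^*$ is a minimizer. The assertion now follows from (3). ∎

### A.4. Verification of consistency

Let $p_{\max}\ge\theta$, let $z$ be any minimizer of $h_p$, and let $l$ satisfy $p_l<p_{\max}$. We must show that $v_l$ is not a nearest vertex to $z$.

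Suppose first that $\varepsilon=0$. By (2), we may assume $p_{\max}\le1/2$. Wu and Lange compare $z$ with its reflection across the bisector of two vertices. Our norm need not have this symmetry, so we compare $p$ with a balanced vector instead.

For $0\le s\le p_{\max}$, define a probability vector $p(s)$ by

$$
p_j(s)=\min\{p_j,s\}\quad(j\ne l),\qquad p_l(s)=p_l+\sum_{j\ne l}(p_j-s)_+ .
$$

The function $s-p_l(s)$ is continuous and strictly increasing. It is negative at $0$ and positive at $p_{\max}$. Let $s_0$ be its zero. We claim that $s$ can be chosen so that

$$
\theta_0\le s<p_{\max},\qquad p_l(s)<s,\qquad p(s)\text{ is balanced}. \tag{18}
$$

*Case a: $s_0<\theta_0$.* Take $s=\theta_0$. All entries of $p(s)$ are at most $\theta_0<\lambda$, so (11) holds with $t=0$.

*Case b: $s_0\ge\theta_0$.* Let $i$ be a most probable class under $p$. The vector $p(s_0)$ equals $s_0$ in positions $i$ and $l$. Its other entries are at most $s_0$ and sum to $\rho=1-2s_0>0$. Put $\mu=\min\{s_0,\rho\}$ and $t=s_0-\mu$. The entries of $p(s_0)-t(e_i+e_l)$ are at most $\mu$ and sum to $2\mu+\rho\ge3\mu$. Thus (11) holds for $p(s_0)$ with $q_{\max}\le1/3$ and $q_i,q_l>0$. Since $\lambda>1/3$, the same $t$ works for $s$ slightly above $s_0$. This proves (18).

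Take the minimizer $z^*$ that Lemma 3 provides for $p(s)$. If $j\ne l$ and $p_j>s$, then $p_j(s)=s\ge\theta_0$ and $p_l(s)<s$. Hence $N_j(z^*)<N_l(z^*)$. At least one such $j$ exists. Adding the inequalities $h_p(z)\le h_p(z^*)$ and $h_{p(s)}(z^*)\le h_{p(s)}(z)$ gives

$$
\sum_{j\ne l}(p_j-s)_+[N_j(z)-N_l(z)]\le\sum_{j\ne l}(p_j-s)_+[N_j(z^*)-N_l(z^*)]<0 .
$$

Some vertex is therefore strictly nearer to $z$ than $v_l$ is.

Now let $\varepsilon>0$ satisfy (1), and suppose that $v_l$ is nearest to $z$. For $j\ne l$ we have $N_j(z)\ge\|v_j-v_l\|/2>\varepsilon$. The optimality condition for $h_p$ is then

$$
0\in\sum_{j\ne l}p_j\,\partial N_j(z)+\nu p_l\,\partial N_l(z)\qquad\text{for some }\nu\in[0,1].
$$

Thus $z$ minimizes the loss with $\varepsilon=0$ after $p_l$ is replaced by $\nu p_l$ and the probabilities are renormalized. The largest probability is still at least $\theta$, and class $l$ still fails to attain it. This contradicts the case already proved. ∎

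## Appendix B: Proofs of Propositions 2 and 3

### B.1. Bounds derived from three classes

We treat two hypotheses together.

- (H1) The design is $\theta$-consistent with $\theta<1/2$. Put $\eta=\min\{1-2\theta,1/5\}$ and $\chi=0$.
- (H2) The design has $\Delta<1/5$. Put $\eta=1/5$ and $\chi=\Delta$.

Either hypothesis implies (1). Write $d_{ij}=\|v_i-v_j\|$.

**Lemma 4.** *Assume (H1) or (H2). For distinct $i,j,l$, there are a number $s$ with $|s|\le\chi/2$ and a minimizer $z$ of*

$$
H=\Big(\frac{1-\eta}2+s\Big)N_i+\Big(\frac{1-\eta}2-s\Big)N_j+\eta N_l
$$

*such that $N_i(z)=N_j(z)<N_l(z)$.*

**Proof.** Let $s$ range over $|s|\le(1-\eta)/2$, and let $p$ have the three displayed weights. Then $p_{\max}-\eta\ge1/5$, and under (H1) also $p_{\max}\ge\theta$. Only $i$ and $j$ can be assigned.

Consider the set of $s$ for which some minimizer of $h_p$ has $N_i\le N_j$, and the corresponding set with the inequality reversed. Both are closed because the minimizers are uniformly bounded, and together they cover the interval. Each contains an endpoint, since a class of probability zero cannot be assigned. By connectedness they share a value $s$.

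The minimizers for this value form a convex set, so one of them has $N_i(z)=N_j(z)$. Both $i$ and $j$ are assigned, which forces $2|s|\le\chi$. Class $l$ is not assigned, so $N_l(z)>N_i(z)\ge d_{ij}/2>\varepsilon$. Near $z$ we therefore have $h_p=H-\varepsilon$. Thus $z$ is a local, and hence a global, minimizer of $H$. ∎

**Proof of Propositions 2(a) and 3(b).** In Lemma 4,

$$
\frac{d_{ij}}2<H(z)\le H(v_i)\le\frac{1-\eta+\chi}2\,d_{ij}+\eta\,d_{il}.
$$

Hence $d_{il}>c\,d_{ij}$, where $c=(1-\chi/\eta)/2$. With $R_i=\max_jd_{ij}$, it follows that $d_{il}>c\max\{R_i,R_l\}$ for all $i\ne l$.

We finish with the volume argument of Danzer and Grünbaum (1962). Let $K$ be the convex hull of the vertices. The set $v_i+\frac c2(K-v_i)$ lies in $K$ and within distance $cR_i/2$ of $v_i$. These $k$ sets are therefore disjoint. Comparing volumes in the affine hull of $K$ gives $k\le(2/c)^d$. Under (H1) this reads $k\le4^d$. If $\Delta\le1/10$, it gives $k\le8^d$. ∎

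**Proof of Propositions 2(c) and 3(c).** Let the norm be Euclidean. Proposition 3(c) is trivial if $\Delta\ge1/5$, so assume (H1) or (H2).

In Lemma 4, put $r=N_i(z)=N_j(z)\ge d_{ij}/2$. All three distances are positive, so $\nabla H(z)=0$. This places $z$ in the convex hull of $v_i,v_j,v_l$. Because $z$ is equidistant from $v_i$ and $v_j$, taking the inner product of the gradient with $v_i-v_j$ gives

$$
\frac{\eta\,(d_{il}^2-d_{jl}^2)}{2N_l(z)}=\frac{s\,d_{ij}^2}r. \tag{19}
$$

Under (H1), $s=0$, so $d_{il}=d_{jl}$ for all distinct $i,j,l$. The vertices form a regular simplex, which proves Proposition 2(c). An analogous equidistance requirement is known for output codes [James and Hastie (1998)].

Under (H2), rescale so that the largest $d_{ij}$ is $1$. Then $N_l(z)\le1$, and (19) gives $|d_{il}^2-d_{jl}^2|\le10\Delta$. Any pair of vertices is reached from a farthest pair by changing one endpoint at a time, at most twice. Hence $d_{ij}^2\ge1-20\Delta$ for all $i\ne j$.

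The symmetric matrix $A=(1-d_{ij}^2)$ has unit diagonal and off-diagonal entries in $[0,20\Delta]$. Expanding the squared distances shows that its rank is at most $d+2$. As in the bound of Welch (1974),

$$
k^2=(\operatorname{tr}A)^2\le(d+2)\operatorname{tr}(A^2)\le(d+2)(k+400k^2\Delta^2).
$$

For $k\ge2d+4$, this gives $\Delta^2\ge1/[800(d+2)]$. Since $800<29^2$, Proposition 3(c) follows. ∎

For completeness, the regular simplex with $\varepsilon=0$ has $\Delta=0$ under our convention on ties. Suppose $v_l$ is nearest to a minimizer $z$ and $p_i>p_l$. If $N_l(z)<N_i(z)$, the reflection of Wu and Lange lowers the loss. If $N_l(z)=N_i(z)$, then $z$ is not a vertex, and the derivative of $h_p$ along $v_i-v_l$ is $(p_l-p_i)d_{il}^2/[2N_i(z)]<0$. Both alternatives contradict optimality.

### B.2. A topological bound

We use the van Kampen–Flores theorem [Matoušek (2003), Theorem 5.1.1] in the following form. Let $s\ge2$, and consider the probability vectors on $2s+1$ classes that have at most $s$ positive entries. Every continuous map from this set into $\mathbb R^{2s-2}$ sends two vectors with disjoint supports to the same point.

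**Lemma 5.** *Let $s\ge2$, $k\ge2s+1$ and $d\le2s-2$. For every design in $\mathbb R^d$, there is a vector $p$ with $p_{\max}\ge1/s$ under which a class of probability zero is assigned.*

**Proof.** For $\nu>0$, the unique minimizer of $h_p(z)+\nu|z|^2$ depends continuously on $p$. It is bounded uniformly in $p$ and $\nu$, because it satisfies $h_p(z)\le h_p(0)$. The theorem supplies two vectors with the same regularized minimizer and with disjoint supports of size at most $s$.

Let $\nu\to0$ along a sequence on which the two supports are fixed and the vectors and their common minimizer converge. The limiting vectors have disjoint supports of size at most $s$ and share a minimizer $z$ of the original loss. A vertex nearest to $z$ has probability zero under at least one of them. ∎

**Proof of Proposition 2(b).** Take $s=\min\{m,\lfloor(k-1)/2\rfloor\}$. If $s\ge2$, then $1/s\ge\theta$, so Lemma 5 forces $d\ge2s-1$. For $s=1$ this inequality is trivial. In either case $2s-1\ge\min\{2m-1,k-3\}$. ∎

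**Proof of Proposition 3(a).** For the lower bound, take $s=\lceil d/2\rceil+1$. Then $d\le2s-2$ and $2s+1\le d+4\le k$. Lemma 5 gives $\Delta\ge1/s\ge2/(d+3)$ for every design of dimension at most $d$.

For the upper bound, take $m=\lfloor(d-\Lambda-2)/2\rfloor\ge2$. For every $\theta$ slightly above $1/(m+1)$, Proposition 1 provides a $\theta$-consistent design of dimension at most $d$. Such a design has $\Delta\le\theta$. Letting $\theta$ decrease gives

$$
E(k,d)\le\frac1{m+1}\le\frac2{d-\Lambda-1}. \qquad ∎
$$
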